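# Attainable Rates for Ordinal Pattern Dependence under Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal pattern dependence is estimated through the relative frequency $\hat p_n$ of coincident patterns of length $h$ in two time series. We consider Gaussian increments with memory parameters $d_1,d_2\in(0,\frac12)$. For $d^*=\max\{d_1,d_2\}>\frac14$, Nüßgen and Schnurr obtained a Rosenblatt-type limit with rate $n^{1-2d^*}$. We study how far this rate can be improved for suitably chosen covariances. The asymptotics are governed by a double sequence of coefficients. We prove that any $K$ of them can be given arbitrary values if $h\ge200K$, and that this is impossible if $4h-3<K$. Hence, for all $d_1,d_2$ and all sufficiently large $h$, there are processes for which $\hat p_n$ is asymptotically normal with rate $\sqrt n$. Moreover, every Hermite distribution of even order is the limit for some model. The Rosenblatt limit can vanish already for $h=2$. Conversely, for fixed $h$ and under a mild regularity condition, the rate $\sqrt n$ is impossible once both memory parameters are close to $\frac12$.

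**Highlights**

- For long patterns, every even Hermite order and the rate $\sqrt n$ are attained by suitable Gaussian models
- An example with $h=2$ moves the threshold for asymptotic normality from $d^*=\frac14$ to at least $\frac38$
- A lower bound on the error of $\hat p_n$ shows that the pattern length has to grow as $d_1,d_2\to\frac12$

## 1. Introduction

Ordinal patterns retain only the order of consecutive observations (cf. Bandt and Pompe (2002)). Their frequencies were studied for Gaussian increments in Sinn and Keller (2011), for long-range dependent Gaussian increments in Betken et al. (2021) and for linear increments in Betken et al. (2025). Schnurr (2014) proposed to measure the dependence between two series by the probability $p$ that their patterns coincide. A central limit theorem for the relative frequency $\hat p_n$ under short-range dependence is due to Schnurr and Dehling (2017).

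Nüßgen and Schnurr (2021) treated Gaussian increments with long memory. Working with the Hermite rank $2$ of the coincidence indicator, they proved a central limit theorem for $d^*<\frac14$. For $d^*>\frac14$ they showed that $n^{1-2d^*}(\hat p_n-p)$ converges to a weighted sum of Rosenblatt-type variables. The three weights are sums of second-order Hermite coefficients. This leaves open whether they can all vanish, and how many further terms can vanish with them.

For general functions of several consecutive observations such cancellation is known (cf. Dobrushin and Major (1979), Ho and Sun (1987), and Appendix A of Bai and Taqqu (2018)). Betken et al. (2021) note degenerate limits for a single series that is itself stationary, or when $h=1$. In our problem the function is fixed, and only a stationary covariance may be chosen. We show that this already produces arbitrary cancellation to any finite order, provided the patterns are long enough. For each fixed length, on the other hand, the order of cancellation is bounded.

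Section 2 contains the framework and a limit theorem that identifies the relevant coefficients. In Section 3 we prove the lower bound and the main construction. Section 4 gives the example with $h=2$, and Section 5 lists open questions.

## 2. Mathematical framework

Let $Y_j=(Y_j^{(1)},Y_j^{(2)})^t$, $j\in\mathbb Z$, be a centered stationary Gaussian process with unit variances, and let $r^{(p,q)}(k)=\mathbb E(Y_j^{(p)}Y_{j+k}^{(q)})$. For $h\in\mathbb N$ we call the covariance matrix $\Sigma$ of
$$Y_{j,h}=\big(Y_j^{(1)},\dots,Y_{j+h-1}^{(1)},Y_j^{(2)},\dots,Y_{j+h-1}^{(2)}\big)^t$$
the *window covariance*. Let $\mathcal T_h$ be the set of positive definite matrices with unit diagonal that consist of four $h\times h$ Toeplitz blocks. It is an open convex subset of $\mathbb R^{4h-3}$. We use two conditions.

**(L)** We have $k^{1-d_p-d_q}r^{(p,q)}(k)\to L_{p,q}\ge0$ as $k\to\infty$, where $d_1,d_2\in(0,\frac12)$ and $L=(L_{p,q})$ is symmetric and positive definite.

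**(R)** We have $\Sigma\in\mathcal T_h$ and $r^{(p,q)}(k+1)-r^{(p,q)}(k)=O(1/k)$.

Condition (L) is the long-range dependence condition (2) of Nüßgen and Schnurr (2021). Condition (R) holds, for example, in their simulation model. The window covariance and the memory parameters can be chosen separately.

**Lemma 2.1.** *For all $\Sigma\in\mathcal T_h$ and $d_1,d_2\in(0,\frac12)$ there is a process with window covariance $\Sigma$ that fulfills (L) and (R). It can be chosen of the form*
$$Y=Y'+c\eta,\qquad c>0,\tag{1}$$
*where the $\eta_j^{(p)}$ are i.i.d. standard normal and independent of the stationary Gaussian process $Y'$.*

*Proof.* Let $F^{(1)},F^{(2)}$ be fractional Gaussian noises with Hurst parameters $d_p+\frac12$, independent of each other and of $\eta$. Let $\Sigma_0$ be the window covariance of $F+\eta$. For small $c$, the matrix $\Sigma-c^2\Sigma_0$ is positive definite with Toeplitz blocks. Every such matrix is the window covariance of a stationary Gaussian vector autoregression $V$ with exponentially decaying covariances (Whittle (1963)). Take $V$ independent of $(F,\eta)$ and put $Y=V+c(F+\eta)$. $\Box$

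**Definition 2.2.** Let $f:\mathbb R^{2h}\to\mathbb R$ be bounded, measurable and almost everywhere even. Its *drift function* is the even entire function
$$g_\Sigma(a,b)=\mathbb Ef\big(Y_{1,h}+(a,\dots,a,b,\dots,b)^t\big)=g_\Sigma(0,0)+\sum_{(i,l)\in\mathcal E}\gamma_{i,l}(\Sigma)\,a^ib^l,$$
where $\mathcal E=\{(i,l)\in\mathbb N_0^2:i+l=2,4,\dots\}$. With $\omega_p=\frac12-d_p$, the *weight* of $a^ib^l$ is $i\omega_1+l\omega_2$. If $g_\Sigma$ is not constant, let $\kappa$ be the least weight of a non-zero term of the sum. The *leading polynomial* $P$ is the sum of the terms of weight $\kappa$.

We denote Wick products by colons and put $v=\mathbb E\big({:}P(\zeta){:}\big)^2>0$, where $\zeta\sim\mathcal N(0,L)$. Let $B$ be the bivariate fractional Brownian motion with
$$\mathbb E\,B^{(p)}(s)B^{(q)}(t)=L_{p,q}\int_0^s\!\!\int_0^t|x-y|^{-\omega_p-\omega_q}\,dy\,dx .$$
For $\kappa<\frac12$, define $Z_P$ as the $L^2$-limit, as $J\to\infty$, of
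$$Z_{P,J}=\frac1J\sum_{j=1}^J{:}P\Big(J\big(B(\tfrac jJ)-B(\tfrac{j-1}J)\big)\Big){:}\,.$$
For $P=a^m$ this is a non-zero multiple of a Hermite variable of order $m$ (Dobrushin and Major (1979), Taqqu (1979)).

**Theorem 2.3.** *Assume (L) and (R), and let $g_\Sigma$ be non-constant. Put $T_n=\frac1n\sum_{j=1}^n\big(f(Y_{j,h})-\mathbb Ef(Y_{j,h})\big)$.*

1. *If $\kappa<\frac12$, then $n^\kappa T_n\xrightarrow{\mathcal D}Z_P$, and $\mathbb EZ_P^2=v/((1-2\kappa)(1-\kappa))$.*
2. *If $\kappa=\frac12$, then $(n/\log n)^{1/2}\,T_n\xrightarrow{\mathcal D}\mathcal N(0,2v)$.*
3. *If $\kappa>\frac12$, then $\sqrt n\,T_n\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$ for some $\sigma^2\ge0$. If (1) holds, then $\sigma^2>0$.*

*In each case the second moments converge as well.*

This theorem serves as a tool. Its proof adapts classical methods and is given in the Technical Appendix. Reading off a rank from the response to a shift is the idea behind the power rank of Ho and Hsing (1997). For limits that mix several Hermite orders, see also Düker et al. (2026).

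## 3. Ordinal pattern dependence

Let $X^{(1)},X^{(2)}$ be series with increments $Y^{(1)},Y^{(2)}$. The ordinal pattern $\Pi(x_0,\dots,x_h)$, of length $h$, is the permutation that sorts $x_0,\dots,x_h$ in decreasing order. From now on $f$ is the indicator that the patterns of the two series coincide, written as a function of the increments. Thus
$$p=\mathbb Ef(Y_{1,h}),\qquad \hat p_n=\frac1{n-h}\sum_{j=1}^{n-h}f(Y_{j,h}),$$
and $g_\Sigma$ is the coincidence probability after adding linear trends:
$$g_\Sigma(a,b)=\mathbb P\Big(\Pi\big((X^{(1)}_t+at)_{t=0}^h\big)=\Pi\big((X^{(2)}_t+bt)_{t=0}^h\big)\Big).$$
Differentiating the Gaussian density shows that the weights in Theorem 3.5 of Nüßgen and Schnurr (2021) are
$$\tilde\alpha^{(1,1)}=2\gamma_{2,0},\qquad\tilde\alpha^{(1,2)}=\tilde\alpha^{(2,1)}=\gamma_{1,1},\qquad\tilde\alpha^{(2,2)}=2\gamma_{0,2}.$$

**Remark.** For $d_1=d_2>\frac14$ their rate is exact for almost every $\Sigma$. To see this, suppose first that the diagonal blocks of $\Sigma$ agree and the off-diagonal block is symmetric and positive semidefinite. The two windows can then be written as $W+V_1$ and $W+V_2$, with independent $W,V_1,V_2$ and identically distributed $V_1,V_2$. Let $\psi_\pi(a)$ be the conditional probability, given $W$, that the first window shows the pattern $\pi$ under the trend $a$. Then $\gamma_{1,1}=\sum_\pi\mathbb E\,\psi_\pi'(0)^2$, and the increasing pattern contributes a positive term. Since $\gamma_{1,1}$ is analytic on $\mathcal T_h$, its zero set is a null set.

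We need one standard identity (cf. Plackett (1954), Koyama and Takemura (2015)). Let $F$ be the distribution function of $\mathcal N(0,C)$ with $C$ positive definite, and put $\partial_I=\prod_{i\in I}\partial_i$. Then
$$\sum_jC_{ij}\,\partial_j\partial_IF(x)=-x_i\,\partial_IF(x),\qquad i\in I.\tag{2}$$
For the density this is immediate. The general case follows by integrating over the coordinates outside $I$.

### 3.1. Lower bound in case of a fixed pattern length

**Theorem 3.1.** *Let $M_h=\big(4^h(h+1)!\big)^2$. For every $\Sigma\in\mathcal T_h$ there is $(i,l)\in\mathcal E$ with $i+l\le M_h$ and $\gamma_{i,l}(\Sigma)\neq0$. Hence, if (L) and (R) hold and $\varrho:=M_h\big(\frac12-\min\{d_1,d_2\}\big)<\frac12$, then*
$$\liminf_{n\to\infty}n^{2\varrho}\,\mathbb E(\hat p_n-p)^2>0,$$
*and $\sqrt n(\hat p_n-p)$ is not tight.*

*Proof.* The function $\psi(x)=g_\Sigma(x,x)$ is not constant, because $\psi(0)=p<1$ and $\psi(x)\to1$ as $x\to\infty$. We bound the order of the zero of $\psi-p$ at the origin by a Wronskian argument, as is usual for linear differential equations (cf. Bertrand and Beukers (1985)).

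The event that both series show the pattern $\pi$ is given by $2h$ linearly independent inequalities. Therefore $\psi(x)=\sum_\pi F_\pi(xc_\pi)$, with non-degenerate Gaussian distribution functions $F_\pi$ on $\mathbb R^{2h}$ and vectors $c_\pi$. Collect the $\nu=4^h(h+1)!$ functions $(\partial_IF_\pi)(xc_\pi)$ in a vector $y(x)$. Principal submatrices of a positive definite matrix are invertible, so (2) can be solved for $\partial_j\partial_IF_\pi$, $j\in I$. This gives
$$y'=(C_0+xC_1)y,\qquad\psi'=q_0y,$$
with constant matrices $C_0,C_1$ and a constant row vector $q_0$. Put $q_{j+1}=q_j'+q_j(C_0+xC_1)$. Then $q_j$ is a polynomial of degree at most $j$, and $(q_0z)^{(j)}=q_jz$ for every solution $z$ of the system.

Let $r\in\{1,\dots,\nu\}$ be the rank of $z\mapsto q_0z$ on the solution space. Choose a fundamental matrix $\mathbf Z$ whose first column is $y$ and whose last $\nu-r$ columns span the kernel of this map. If $Q$ has the rows $q_0,\dots,q_{r-1}$, then $Q\mathbf Z=(\mathbf W,0)$. Here $\mathbf W$ is the Wronski matrix of $r$ linearly independent analytic functions, the first of which is $\psi'$. In particular $\det\mathbf W\not\equiv0$.

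Since $Q=(\mathbf W,0)\mathbf Z^{-1}$, every maximal minor of $Q$ is an analytic multiple of $\det\mathbf W$. At least one of them is a non-zero polynomial, of degree at most $r(r-1)/2$. Consequently
$$\operatorname{ord}_0\psi'-(r-1)\le\operatorname{ord}_0\det\mathbf W\le r(r-1)/2 .$$
So $\operatorname{ord}_0(\psi-p)\le r(r+1)/2\le M_h$. This yields $\kappa\le\varrho$, and Theorem 2.3 gives the remaining claims. $\Box$

### 3.2. Prescribed limits in case of long patterns

We turn to the main result.

**Theorem 3.2.** *Let $\mathcal A\subset\mathcal E$ have $K\ge1$ elements. If $h\ge200K$, then the map*
$$\mathcal T_h\to\mathbb R^{\mathcal A},\qquad\Sigma\mapsto\big(\gamma_{i,l}(\Sigma)\big)_{(i,l)\in\mathcal A},$$
*is surjective. If $4h-3<K$, then its image is a Lebesgue null set.*

**Corollary 3.3.** *Let $d_1,d_2\in(0,\frac12)$ and*
$$h\ge\frac{800}{(1-2d_1)(1-2d_2)} .$$
*Each of the following occurs for some process that fulfills (L) and (R) with these memory parameters.*

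1. *$\sqrt n(\hat p_n-p)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$ with $\sigma^2>0$.*
2. *$n^\kappa(\hat p_n-p)\xrightarrow{\mathcal D}Z_P$, where $P\ne0$ is any prescribed even polynomial whose monomials have a common weight $\kappa\in(0,\frac12)$. Here $Z_P$ is formed with the matrix $L$ of the process.*

*In particular, for every even $m$ with $2\le m<1/(1-2d_1)$, a Hermite limit of order $m$ occurs with rate $n^{m(1/2-d_1)}$.*

*Proof.* Let $\mathcal A$ consist of the indices in $\mathcal E$ of weight at most $\frac12$. There are at most $4/((1-2d_1)(1-2d_2))$ of them. By Theorem 3.2 we may prescribe their coefficients as zero, or as those of $P$. Now apply Lemma 2.1 and Theorem 2.3. $\Box$

The idea of the construction is as follows. Both series are nearly periodic, with an odd period $k$ slightly below $h$. A small trend then affects only the few comparisons at lag $k$. All other comparisons act as a conditioning, which we design so that it singles out one shape, up to shift and scale. At lag $k$ we then see a mixture over the $k$ shifts, and its components can be adjusted separately.

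The shape comes from interval dynamics. For odd $k\ge3$, let $s=s_k>\sqrt2$ solve
$$s^{k-2}(s^2-2)=1.\tag{3}$$
This number is known from the minimal entropy problem solved by Block et al. (1980). The next lemma is a rigidity statement for the corresponding cycle.

**Lemma 3.4.** *A non-constant sequence $x:\mathbb Z_k\to\mathbb R$ satisfies $|x_{i+1}-x_{j+1}|\le s|x_i-x_j|$ for all $i,j$ if and only if, up to a cyclic shift and an affine map, $x_j=(-s)^j$ for $0\le j<k$.*

*Proof.* Consider the continuous map that equals $-sx$ for $x\le s^{k-3}$ and has slope $s$ afterwards. By (3) it sends $s^{k-1}$ to $1$. So the stated sequence is one of its orbits and satisfies the inequalities.

Conversely, linear interpolation of $x_j\mapsto x_{j+1}$ gives an $s$-Lipschitz self-map $F$ of an interval. The least period of $x$ is odd and exceeds $1$. Let $q\le k$ be the least odd period greater than $1$ of $F$. By the lemma of Štefan (1977), every orbit of this period can be labeled so that $y_{j+1}=F(y_j)$ and
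$$y_{q-2}<\dots<y_3<y_1<y_0<y_2<\dots<y_{q-1},$$
or so that the reverse inequalities hold. Put $e=|y_1-y_0|$ and $e_j=|y_{j+2}-y_j|$ for $0\le j\le q-3$. The Lipschitz property gives
$$e+e_0\le se,\qquad e_{j+1}\le se_j\quad(j<q-3),\qquad e+e_1+e_3+\dots+e_{q-4}\le se_{q-3}.$$
Therefore
$$s\ge s^{3-q}\Big(\frac1{s-1}+s+s^3+\dots+s^{q-4}\Big)=s^{3-q}\,\frac{1+s^{q-2}}{s^2-1},$$
that is, $s^{q-2}(s^2-2)\ge1$. By (3) we have $q=k$, and equality holds throughout. Thus $x$ itself is such an orbit, and the equalities determine the ratios of all its gaps. $\Box$

Now let $N\in\{2,3\}$ and let $k\ge192K+7$ be odd. For an odd sequence $\chi:\mathbb Z_k\to\mathbb R$, that is, $\chi_{-t}=-\chi_t$, define
$$\mu_t^\pm=s\chi_{t-8}+(s^2\pm1)\chi_t\pm s\chi_{t+8}.\tag{4}$$
A site $t$ is *concordant* if $\mu_t^+\mu_t^->0$ and *discordant* if $\mu_t^+\mu_t^-<0$. For $0\le j<4K$ put $t_j=13+24j$ and $t_j'=t_j+N-1$.

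**Lemma 3.5.** *The $8K$ linear forms $\mu^+_{t_j},\mu^-_{t_j'}$ in $\chi$ are linearly independent. For any signs $\sigma_j,\sigma_j'$ there is an odd sequence $\chi^0$ with the following properties.*

- *(a) The values $\mu_0^+$, $\mu^+_{\pm t_j}$ and $\mu^-_{t_j'}$ vanish, and no others do.*
- *(b) $\operatorname{sgn}\mu^-_{t_j}=\sigma_j$ and $\operatorname{sgn}\mu^+_{t_j'}=\sigma_j'$.*
- *(c) The sites $t_j-1$, $t_j'+1$ and $-t_j\pm1$ are discordant. If $N=3$, the site $t_j+1$ is concordant.*

*Proof.* We use the coordinates $\chi_1,\dots,\chi_{(k-1)/2}$. As $x$ runs through $\bigcup_j\{t_j-1,\dots,t_j'+1\}$, the triples $\{x-8,x,x+8\}$ are disjoint subsets of this index range. We have $\mu^+_{-x}=-\mu_x^+$ and
$$\mu^-_{-x}=s\chi_{x-8}-(s^2-1)\chi_x-s\chi_{x+8}.$$
So $(\mu_x^+,\mu_x^-,\mu^-_{-x})$ is an invertible linear image of $(\chi_{x-8},\chi_x,\chi_{x+8})$, and all these values can be prescribed freely. This proves the independence. It also shows that (b) and (c) define a non-empty open subset of the space $V=\{\chi:\mu^+_{t_j}=\mu^-_{t_j'}=0\text{ for all }j\}$.

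A generic point of this subset satisfies (a), provided that no further form $\mu_t^\pm$ vanishes on all of $V$. Such a form is a linear combination of the $8K$ defining forms. These have disjoint supports of size three, and $\mu_t^\pm$ involves at most three coordinates. So it is zero or a multiple of a single defining form, say the one at the site $x$.

In the second case, the triple $\{x-8,x,x+8\}$ lies in $[5,(k-9)/2]$ and has cyclic distance greater than $8$ from its negative. This forces $t=\pm x$, and the invertibility above leaves only the forms listed in (a).

It remains to find the zero forms. The map $\chi\mapsto\mu^+$ is a bijection of the odd sequences, since $s^2+1>2s$. So $\mu_t^+$ is the zero form only for $t=0$. By (3), the three coefficients $s,s^2-1,-s$ of $\mu_t^-$ are distinct for $k>3$. Hence its coefficient sequence is not even, and $\mu_t^-$ is never the zero form. $\Box$

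*Proof of Theorem 3.2.* The map is smooth on an open subset of $\mathbb R^{4h-3}$, which proves the second assertion.

Let $h\ge200K$. Choose $N\in\{2,3\}$ such that $k=h+1-N$ is odd. Then $k\ge192K+7$. For a smooth function $G$ on $\mathbb R^2$, let $[G]\in\mathbb R^{\mathcal A}$ be the vector of its Taylor coefficients at the origin with indices in $\mathcal A$. We write $\Phi$ for the standard normal distribution function.

*Step 1: a nearly periodic pair.* Let $S$ be the shift on $\mathbb R^{\mathbb Z_k}$, $(Sx)_t=x_{t+1}$. Consider the unit vectors $\theta$ with coordinate sum zero and
$$|\theta_{i+8}-\theta_{j+8}|\le s|\theta_i-\theta_j|\quad\text{for all }i,j.\tag{5}$$
Since $k$ is odd, Lemma 3.4 applies to $x_j=\theta_{8j}$. It shows that these vectors are exactly $\pm S^\tau u$, $\tau\in\mathbb Z_k$, for one vector $u$ with distinct entries. By the explicit form in the lemma, we can choose $u$ such that $((s+S^8)u)_t=c_0\mathbf 1_{\{t=0\}}+c_1$ with $c_0>0$.

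For odd $\chi$, let $C_\chi$ be convolution with $\chi$, and put
$$A=c_0^{-1}(s+S^8)(s+S^{-8})C_\chi .$$
This circulant matrix is skew-symmetric and annihilates constants. Moreover, $(s\pm S^8)Au=\mu^\pm$, with $\mu^\pm$ as in (4).

Let $U$ be standard normal in $\mathbb R^{\mathbb Z_k}$, and let $\xi^\pm_t$, $t\in\mathbb Z$, be further independent $\mathcal N(0,\frac12)$ variables. For $s'>s$ and $\varepsilon>0$ define
$$X_t^\pm=\varepsilon^{-1}\Big((s'\pm S^8)\,e^{\varepsilon tA/k}\,U\Big)_{t\bmod k}+\xi_t^\pm .$$
The pair $(X^+,X^-)$ is stationary, because all the matrices commute and $Se^{\varepsilon A/k}$ is orthogonal. Let $\Sigma$ be the window correlation matrix of its increments. Due to the noise $\xi$, we have $\Sigma\in\mathcal T_h$.

Put $Z^\pm=(s'\pm S^8)U$. As $\varepsilon\to0$,
$$\varepsilon X_t^\pm\to Z_t^\pm,\qquad X^\pm_{t+k}-X_t^\pm\to(AZ^\pm)_t+\xi^\pm_{t+k}-\xi_t^\pm .$$
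The entries of $Z^+$, and those of $Z^-$, are almost surely distinct. Up to a null set, the two vectors are ordered alike exactly on the event
$$E=\big\{|U_{i+8}-U_{j+8}|<s'|U_i-U_j|\text{ for all }i\ne j\big\}.$$
It is an open set containing $u$, so $\mathbb P(E)>0$. The only pairs of congruent times in $\{0,\dots,h\}$ are $(t,t+k)$ with $0\le t<N$.

The standard deviations of the increments of $X^\pm$ are asymptotic to $\varsigma/\varepsilon$, where $\varsigma^2=2(s'^2+1)$. Put $\lambda=\varepsilon/(k\varsigma)$. Then $g_\Sigma(\lambda a,\lambda b)$ corresponds asymptotically to adding the trends $at/k$ and $bt/k$ to $X^+$ and $X^-$. With $\Psi(x,y)=\Phi(x)\Phi(y)+\Phi(-x)\Phi(-y)$ we obtain
$$\frac{g_\Sigma(\lambda a,\lambda b)}{\mathbb P(E)}\xrightarrow{\varepsilon\to0}\mathbb E\Big(\prod_{t=0}^{N-1}\Psi\big(a+(AZ^+)_t,\ b+(AZ^-)_t\big)\,\Big|\,E\Big).\tag{6}$$

*Step 2: the conditioning.* Subtract from $U$ the average of its entries, and write the result as $R\Theta$ with $R>0$ and $|\Theta|=1$. Then $R$ is independent of $\Theta$ and has a chi distribution, while $E$ depends on $\Theta$ only.

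As $s'\downarrow s$, the compact sets defined by (5) with $s'$ in place of $s$ decrease to $\{\pm S^\tau u\}$. The conditional law of $\Theta$ is invariant under shifts and under a change of sign. Hence it converges to the uniform law on this finite set. Since $\Psi$ is even, the right-hand side of (6) converges to the even part of $k^{-1}G_\chi$, where
$$G_\chi(a,b)=\sum_{\tau\in\mathbb Z_k}\mathbb E\prod_{t=\tau}^{\tau+N-1}\Psi\big(a+R\mu_t^+,\ b+R\mu_t^-\big).\tag{7}$$

*Step 3: the choice of $\chi$.* Given numbers $\alpha_j,\beta_j$, use Lemma 3.5 to choose an odd $\chi^1$, depending linearly on them, with $\mu^+_{t_j}=\alpha_j$ and $\mu^-_{t_j'}=\beta_j$. Take $\chi=\Lambda\chi^0+\chi^1$ and let $\Lambda\to\infty$.

In (7), a site that is concordant for $\chi^0$ contributes the limiting factor $1$, and a discordant site contributes $0$. Windows without any of the sites in (a) therefore contribute constants. By (c), all windows containing $t_j$, $t_j'$ or $-t_j$ contribute zero, except for $\{t_j,\dots,t_j'\}$. A window containing $0$ contributes $0$ or $\Phi(\pm a)$, whose even part is constant. We conclude that
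$$[G_\chi]\xrightarrow{\Lambda\to\infty}\sum_{j=0}^{4K-1}\Big[\mathbb E\,\Phi\big(\sigma_j(a+R\alpha_j)\big)\,\Phi\big(\sigma_j'(b+R\beta_j)\big)\Big].\tag{8}$$

Put $\Gamma(\alpha,\beta)=[\mathbb E\,\Phi(a+R\alpha)\Phi(b+R\beta)]$. We claim that the directional derivatives of $\Gamma$, taken at all points, span $\mathbb R^{\mathcal A}$. Otherwise $\mathbb E\,\phi(R\alpha,R\beta)$ would be constant for some non-trivial combination
$$\phi(x,y)=\sum_{(i,l)\in\mathcal A}c_{i,l}\,\Phi^{(i)}(x)\Phi^{(l)}(y).$$
All moments of $R$ are finite and positive. So all derivatives of $\phi$ of positive order would vanish at the origin, and $\phi$ would be constant. This contradicts the linear independence of $1,\Phi,\Phi',\Phi'',\dots$

Choose points $z_1,\dots,z_K\in\mathbb R^2$ and directions $v_1,\dots,v_K$ such that the vectors $D\Gamma(z_m)v_m$ form a basis. Divide the indices $j$ into $K$ groups of four. In group $m$, let $(\sigma_j,\sigma_j')$ run through the four pairs of signs. Set $(\alpha_j,\beta_j)=z_m+x_mv_m$ for the pair $(+,+)$, and $(\alpha_j,\beta_j)=z_m$ for the other three. For $x_m=0$ the four products add up to $1$. Hence the limit in (8) equals
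$$H(x)=\sum_{m=1}^K\big(\Gamma(z_m+x_mv_m)-\Gamma(z_m)\big),\qquad x\in\mathbb R^K .$$
We have $H(0)=0$, and the Jacobian $D$ of $H$ at $0$ is invertible.

*Step 4: an exact solution.* Choose a closed ball $\mathcal B$ of radius $r$ around $0$ on which $|x-D^{-1}H(x)|\le r/2$. If a continuous map $\tilde H$ is sufficiently close to $H$ on $\mathcal B$, then $x\mapsto x-D^{-1}\tilde H(x)$ maps $\mathcal B$ into itself. By Brouwer's theorem, $\tilde H$ then has a zero.

In each of the three limits above, the derivatives in $(a,b)$ of any given order are uniformly bounded. In (6) this holds because the trends can be absorbed into the Gaussian density of $\xi$. In the other two it holds because $\Psi$ has bounded derivatives. The pointwise limits also hold along convergent sequences of parameters $x$. By the Arzelà–Ascoli theorem, the Taylor coefficients converge uniformly on $\mathcal B$.

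Let $y\in\mathbb R^{\mathcal A}$ be given, and write $\Sigma_x$ for the matrix constructed from $x$. Choose first $\Lambda$ large, then $s'$ close to $s$, and finally $\varepsilon$ small. Since $\lambda\to0$ with $\varepsilon$, the continuous map
$$\tilde H(x)=\frac k{\mathbb P(E)}\Big(\lambda^{i+l}\big(\gamma_{i,l}(\Sigma_x)-y_{i,l}\big)\Big)_{(i,l)\in\mathcal A}$$
is as close to $H$ as we wish. At a zero $x$ of $\tilde H$, the matrix $\Sigma_x$ has the prescribed coefficients. $\Box$

## 4. An example with patterns of length two

For $h=1$ we have $\gamma_{1,1}=\pi^{-1}\big(1-r^{(1,2)}(0)^2\big)^{-1/2}>0$, as computed by Nüßgen and Schnurr (2021). So for $d_1=d_2$ their limit is never degenerate in this case. This changes at $h=2$, the length used in their simulations.

**Theorem 4.1.** *There is $\Sigma\in\mathcal T_2$ with $\gamma_{2,0}=\gamma_{1,1}=\gamma_{0,2}=0$. Hence, for $h=2$ and all $d_1,d_2\in(0,\frac38)$, there is a process fulfilling (L) and (R) such that $\sqrt n(\hat p_n-p)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2)$ with $\sigma^2>0$.*

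*Proof.* The second statement follows from the first by Lemma 2.1 and Theorem 2.3, since then $\kappa\ge4(\frac12-d^*)>\frac12$.

*The second derivatives.* Write the two increments of the first and of the second series as
$$W_\pm=u\sin\varepsilon\pm v\cos\varepsilon,\qquad W'_\pm=u'\sin\delta\pm v'\cos\delta,$$
where $(u,v)$ and $(u',v')$ are standard normal in $\mathbb R^2$. Put $W_0=u$ and $W_0'=u'$. We rescale the trends so that they add $a$ to $u$ and $b$ to $u'$. They then add $c_ka$ to $W_k$ and $c_l'b$ to $W_l'$, where $c_0=c_0'=1$, $c_\pm=\sin\varepsilon$ and $c'_\pm=\sin\delta$.

Each of the six patterns is described by the positivity of both entries of one of the pairs $\pm(W_+,W_-)$, $\pm(W_0,-W_+)$, $\pm(W_0,-W_-)$. So $g_\Sigma$ is a sum of six four-dimensional orthant probabilities. For a correlation matrix $C$, identity (2) shows that the second differential of $F$ at $0$ is
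$$\sum_{i<j}\partial_i\partial_jF(0)\,\big(2x_ix_j-C_{ij}(x_i^2+x_j^2)\big).$$
Here $2\pi(1-C_{ij}^2)^{1/2}\,\partial_i\partial_jF(0)$ is the probability that the other two coordinates are positive, given that coordinates $i$ and $j$ vanish.

Let $r_{kl}=\mathbb EW_kW_l'$. Summing over the six patterns, we find that $2\pi$ times the second differential of $g_\Sigma$ is
$$
\begin{aligned}
H_{11}a^2+2H_{12}ab+H_{22}b^2={}&\sum_{k,l\in\{0,+,-\}}m_{kl}\,\frac{2c_kc_l'ab-r_{kl}(c_k^2a^2+c_l'^2b^2)}{\sqrt{1-r_{kl}^2}}\\
&+(3q'-1)\sin\varepsilon\cos\varepsilon\;a^2+(3q-1)\sin\delta\cos\delta\;b^2 .
\end{aligned}\tag{9}
$$
In this formula $q$ is the probability that the first pattern is monotone given $u'=v'=0$, and $q'$ is defined with the series exchanged. With $P_{kl}=\mathbb P(vv'>0\mid W_k=W_l'=0)$, the coefficients are
$$m_{00}=2P_{00},\qquad m_{0\pm}=-P_{0\pm},\qquad m_{\pm0}=-P_{\pm0}.$$
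Of the other four we only need that they are bounded by $4$ in absolute value.

*A family of covariances.* Let $u',v',n_1,n_2$ be independent standard normal variables, and set
$$u=\rho(v'\cos\psi+u'\sin\psi)+\sqrt{1-\rho^2}\,n_1,\qquad v=-\vartheta(u'\cos\psi-v'\sin\psi)+\sqrt{1-\vartheta^2}\,n_2 .$$
Define $\varepsilon$ by $\rho\tan\varepsilon=\vartheta\tan\delta$. This is exactly the Toeplitz condition $r_{++}=r_{--}$. For small $\delta$ take
$$\psi=\alpha\delta,\quad\vartheta=\beta\delta,\quad\rho=\cos(\tau\delta),\qquad|\alpha|\le\tfrac14,\quad\tfrac12\le\beta\le\tfrac32,\quad0<\tau\le1 .$$
Then $\Sigma\in\mathcal T_2$ and $\varepsilon\sim\beta\delta^2$. The correlations are
$$r_{00}=\rho\sin\psi,\qquad r_{0\pm}=\pm\rho\cos(\delta\mp\psi),\qquad r_{\pm0}=\mp\beta\delta+O(\delta^3),$$
and the other four are $O(\delta)$. All estimates as $\delta\to0$ are uniform in $(\alpha,\beta,\tau)$.

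Since $n_2$ is independent of $(u,u',v')$, the conditional correlation of $v$ and $v'$ given $(u,W_l')$ is bounded in absolute value by
$$\frac{\vartheta}{\sqrt{1-\vartheta^2}}\ \operatorname{Var}\big(u'\cos\psi-v'\sin\psi\mid u,W_l'\big)^{1/2}.\tag{10}$$
Hence $P_{0l}\to\frac12$. Given $W_\pm=u'=0$, we have $v=\mp u\tan\varepsilon$. The conditional variance of $v'$ tends to $1$ and that of $u-v'$ tends to $0$. Hence $P_{+0}\to0$ and $P_{-0}\to1$. Finally,
$$q=\mathbb P(|v|<|u|\tan\varepsilon\mid u'=v'=0)\to0 .$$
With $T_\pm=(\tau^2+(1\mp\alpha)^2)^{-1/2}$, formula (9) now gives
$$\delta H_{11}\to\frac{T_+-T_-}2,\qquad H_{12}\to1-\frac{T_++T_-}2,\qquad\frac{H_{22}}\delta\to\beta-1-\alpha+\frac{T_+-T_-}2 .$$

*Signs on the boundary.* The number $(T_+-T_-)/2$ has the sign of $\alpha$ and absolute value at most $\frac4{15}$. We can therefore fix $\delta$ so small that the following hold:

- $H_{11}<0$ for $\alpha=-\frac14$, and $H_{11}>0$ for $\alpha=\frac14$;
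- $H_{22}<0$ for $\beta=\frac12$, and $H_{22}>0$ for $\beta=\frac32$;
- $H_{12}>0$ for $\tau=1$;
- the terms of $H_{12}$ with $k\ne0$, whose sum is $-\varepsilon(1+o(1))$, add up to less than $-\delta^2/4$.

Now let $\tau\to0$. In the limit, $u$ and $W_l'$ determine $(u',v')$, so (10) tends to $0$ and $P_{0l}\to\frac12$. Uniformly in $\alpha$ and $\beta$, the sum of the terms of $H_{12}$ with $k=0$ tends to
$$\frac1{\cos\psi}-\frac{\sin\delta}2\Big(\frac1{\sin(\delta-\psi)}+\frac1{\sin(\delta+\psi)}\Big)=\frac1{\cos\psi}-\frac{\sin^2\delta\,\cos\psi}{\sin^2\delta-\sin^2\psi}\le0 .$$
So $H_{12}<0$ for some fixed $\tau=\tau_0>0$ and all $\alpha,\beta$. The Poincaré–Miranda theorem gives a common zero of $H_{11},H_{22},H_{12}$ in the box $[-\frac14,\frac14]\times[\frac12,\frac32]\times[\tau_0,1]$. $\Box$

## 5. Conclusion and outlook

For equal memory parameters, the rate found by Nüßgen and Schnurr (2021) is exact for almost all window covariances. On the exceptional set it can be improved already for $h=2$, and all the way to $\sqrt n$ for long patterns. The pattern length needed to prescribe $K$ coefficients freely is of exact order $K$.

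Two questions remain open. The largest order of vanishing of $g_\Sigma-p$ over $\mathcal T_h$ is at least a constant multiple of $\sqrt h$ by Theorem 3.2, and at most $M_h$ by Theorem 3.1. Counting parameters suggests that $\sqrt h$ is the true order, but we have no proof. Furthermore, our examples have nearly singular window covariances, and in Section 3.2 the probability $p$ is small. It would be of interest to know how much cancellation is possible for independent series, or when $p$ is close to $1$.

## Technical Appendix: Proof of Theorem 2.3

**Reduction.** The Hermite expansion reads $f(Y_{j,h})=\sum_q{:}P_q(Y_{j,h}){:}$, where $P_q$ is the term of degree $q$ in the Taylor series of $x\mapsto\mathbb Ef(Y_{1,h}+x)$. Only even $q$ occur. Let $f_Q$ be the sum of the terms with $q>Q$.

By Lemma 1 of Arcones (1994), the autocorrelation of $f_Q(Y_{j,h})$ at all large lags $k$ is at most $(Ck^{2d^*-1})^Q$ in absolute value. Neither $C$ nor the range of $k$ depends on $Q$. Hence, for all large $Q$,
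$$\sup_n\frac1n\operatorname{Var}\sum_{j=1}^nf_Q(Y_{j,h})\le C'\,\mathbb Ef_Q(Y_{1,h})^2\xrightarrow{Q\to\infty}0.\tag{11}$$

In the remaining terms, substitute $Y^{(p)}_{j+i}=Y_j^{(p)}+(Y^{(p)}_{j+i}-Y_j^{(p)})$. Give $Y_j^{(p)}$ the weight $\omega_p$ and every difference the weight $\frac12$. By (L) and (R), two such variables of weights $w,w'$ have covariance $O((1+|k|)^{-w-w'})$ at lag $k$. By Wick's formula the same holds for Wick monomials, whose weight is the sum of the weights of their factors.

The monomials without a difference are exactly $\gamma_{i,l}\,{:}(Y_j^{(1)})^i(Y_j^{(2)})^l{:}$. Every other monomial has at least two factors, and so has weight greater than $\frac12$. Therefore
$$nT_n-\sum_{j=1}^n{:}P(Y_j){:}$$
has variance $o(n^{2-2\kappa})$ in case 1 and $O(n)$ in case 2. In case 3 all monomials have summable covariances. Finally, Wick's formula gives
$$\operatorname{Cov}\big({:}P(Y_0){:},\,{:}P(Y_k){:}\big)\sim v|k|^{-2\kappa}.$$
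Together with (11), this proves all statements on second moments.

**Case 1.** Put $\xi_n^{(p)}(t)=n^{\omega_p}Y^{(p)}_{\lceil nt\rceil}$. Let $\xi_{n,J}(t)$ be the average of $\xi_n$ over the interval $(\frac{j-1}J,\frac jJ]$ that contains $t$. Then
$$I_n:=\int_0^1{:}P(\xi_n(t)){:}\,dt=n^{\kappa-1}\sum_{j=1}^n{:}P(Y_j){:}\,.$$
Define $I_{n,J}$ in the same way from $\xi_{n,J}$. For fixed $J$, the covariances of the Gaussian block averages converge, so $I_{n,J}\xrightarrow{\mathcal D}Z_{P,J}$.

For $0<\alpha<1$, the average of $|\cdot-t|^{-\alpha}$ over any interval containing $s$ is at most $C_\alpha|s-t|^{-\alpha}$. So the covariance of $\xi_n^{(p)}(s)$ or $\xi^{(p)}_{n,J}(s)$ with $\xi_n^{(q)}(t)$ or $\xi^{(q)}_{n,J'}(t)$ is bounded by $C|s-t|^{-\omega_p-\omega_q}$, uniformly in $n,J,J'$. For $s\ne t$ it converges to $L_{p,q}|s-t|^{-\omega_p-\omega_q}$ as first $n$ and then $J,J'$ tend to infinity.

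Since $|s-t|^{-2\kappa}$ is integrable, Wick's formula and dominated convergence give
$$\lim_{J,J'\to\infty}\mathbb E(Z_{P,J}-Z_{P,J'})^2=0,\qquad\lim_{J\to\infty}\lim_{n\to\infty}\mathbb E(I_n-I_{n,J})^2=0 .$$
Hence $Z_P$ exists, has the stated variance, and is the limit in distribution of $I_n$.

**Cases 2 and 3.** We use Theorem 6.3.1 of Nourdin and Peccati (2012). It gives asymptotic normality if the variance of each chaos component converges, the tails are uniformly small as in (11), and all non-trivial contractions of the kernels tend to zero. In case 2 we apply it to $\sum_j{:}P(Y_j){:}$. Only the contractions remain to be checked.

Before normalization, the squared norm of a contraction is bounded by a constant times a finite sum of terms
$$\sum_{j_1,\dots,j_4=1}^n\ \prod_{m=1}^4\big(1+|j_m-j_{m+1}|\big)^{-e_m},\qquad j_5=j_1.\tag{12}$$
Here four monomials sit at the corners of a square, and their factors are paired along the sides. The number $e_m>0$ is the total weight of the factors paired along side $m$.

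If all $e_m<1$ and $\sum e_m<3$, then (12) is $O(n^{4-\sum e_m})$. Indeed, the corresponding integral over $[0,1]^4$ is finite by Young's convolution inequality, applied with exponents $1/p_m\in(e_m,1]$ that sum to $3$.

In case 2, all $e_m<1$ and $\sum e_m=2$. So (12) is $O(n^2)=o(n^2\log^2n)$, as required.

In case 3 we have $\sum e_m>2$. Any three sides have total weight greater than $1$, since they carry all factors of two corners. These two facts imply $\sum\min\{e_m,1\}>2$. We may thus decrease the $e_m$ until all are below $1$ and their sum lies in $(2,3)$. So (12) is $o(n^2)$, as required.

**Positivity of $\sigma^2$.** Assume (1). For a finitely supported multi-index $\mathbf m$ on $\mathbb Z\times\{1,2\}$, let $b_{\mathbf m}$ be the corresponding Taylor coefficient of $x\mapsto\mathbb Ef(Y_{0,h}+x)$. Set $b_{\mathbf m}=0$ if $\mathbf m$ is not supported in the window.

The coefficient $\gamma_{i,l}$ is the sum of all $b_{\mathbf m}$ of bidegree $(i,l)$. Since some $\gamma_{i,l}$ is non-zero, there is $\mathbf m\neq0$ such that the sum $\theta$ of $b$ over all time shifts of $\mathbf m$ is non-zero. By Gaussian integration by parts, $nT_n$ has covariance $c^{|\mathbf m|}\mathbf m!\,\theta$ with $n-O(1)$ time shifts of the Hermite polynomial $H_{\mathbf m}(\eta)$. These shifts are orthogonal and have squared norm $\mathbf m!$. Bessel's inequality gives $\sigma^2\ge c^{2|\mathbf m|}\mathbf m!\,\theta^2>0$. $\Box$
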